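\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,algorithm,algpseudocode,fullpage}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\minim}{minimize}
\newcommand{\R}{{\mathbf R}}
\newcommand{\kk}{^{(k)}}
\newcommand{\kmo}{^{(k-1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iu}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Convergence of Flexible Multi-Block ADMM with Full Dual Steps\\ on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the flexible Alternating Direction Method of Multipliers (F-ADMM) of
Robinson and Tappenden, which updates $n$ blocks of variables in a regularized
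\emph{Gauss-Seidel} sweep, and whose analysis required strong convexity. We
prove that the unmodified method converges on a class of merely convex problems
that contains all linear programs, all block-separable convex quadratic
programs, and all coordinate-separable convex programs. The number of blocks,
the constraint matrix, the order of the updates and the dual step factor
$\gamma\in(0,2)$ are arbitrary. The regularization parameter only has to exceed
an explicit threshold, in which the only problem data, for coordinate-separable
objectives, is the constraint matrix. The iterates have finite length, and they
converge linearly for linear and quadratic programs. For $\gamma=1$, the result
becomes false if the threshold is multiplied by any constant less than one.

We also give an \emph{adaptive} rule for the regularization parameter that
needs no problem constants. On the class above, it changes the parameter only
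finitely many times and the iterates converge. Under a standard constraint
qualification, its primal iterates converge for \emph{every} convex problem that
has a saddle point. The convergence results also cover the partially parallel
hybrid method H-ADMM, with any number of groups.
\end{abstract}

\section{Introduction}

This paper concerns the optimization problem
\begin{equation}\label{Problem}
  \minim_{x_1,\dots,x_n}\ \ f(x):=\sum_{i=1}^n f_i(x_i)
  \qquad\text{subject to}\qquad Ax:=\sum_{i=1}^n A_ix_i=b,
\end{equation}
where each $f_i:\R^{N_i}\to\R\cup\{\infty\}$ is closed, proper and convex,
$b\in\R^m$, and $A=[A_1,\dots,A_n]\in\R^{m\times N}$ is nonzero, with
$N=\sum_iN_i$. The functions need not be smooth or strongly convex, and there is
no rank condition on $A$. The case of most interest is $m<N$, in which $A$ has a
kernel. Unless a subscript says otherwise, $\|\cdot\|$ is the Euclidean or the
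spectral norm, and $\|z\|_M^2:=z^TMz$. The augmented Lagrangian with penalty
parameter $\rho>0$ is
\[
  \mathcal L_\rho(x;y):=f(x)-\ip{y}{Ax-b}+\frac\rho2\|Ax-b\|^2 .
\]

\subsection{Relevant Previous Work}

The methods most closely related to this work approximately minimize
$\mathcal L_\rho$ by one pass over the blocks, and then take the dual step
$y\gets y-\gamma\rho(Ax-b)$. The standard choice is $\gamma=1$. We group them by
the way in which convergence is obtained when $n\ge3$.

\subsubsection*{The Direct Extension of ADMM}

The direct extension minimizes $\mathcal L_\rho$ over $x_1,\dots,x_n$ in turn.
Chen, He, Ye and Yuan~\cite{CHYY} showed that it can diverge for $n=3$, even when
$f=0$. It converges under additional hypotheses, such as orthogonality between
blocks of $A$~\cite{CHYY}, strong convexity together with a restriction on
$\rho$~\cite{CHY,HanYuan}, or conditions that include a smooth last block with an
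identity coefficient matrix~\cite{LMZ}. These hypotheses exclude general linear
programs. Xu and Wang~\cite{XuWang} recently showed that an identity last block
is not enough by itself.

\subsubsection*{ADMM with Small Dual Steps}

The closest convergence theorem is due to Hong and Luo~\cite{HongLuo}. They prove
linear convergence for any $n$, without strong convexity, for structured
objectives over compact polyhedra. The factor $\gamma$ must be small in relation
to error bound constants of the problem, so their theorem does not apply to a
prescribed value such as $\gamma=1$. (Their class includes group norms, which
Assumption~\ref{A_structure} below does not cover.) Zhang and
Luo~\cite{ZhangLuo} use Hoffman constants to analyze a related method for smooth
objectives over polyhedra. That method also takes small dual steps, and it
maintains an additional averaged sequence.

\subsubsection*{Jacobi, Corrected and Randomized Variants}

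General convex problems can be handled by changing the sweep. One may update all
blocks in parallel, as in the Jacobi ADMM (J-ADMM)~\cite{DLPY}, append a
back-substitution step~\cite{HTY}, sample the blocks at random~\cite{GXZ}, or mix
old and new block values with specially chosen weights~\cite{Xu}. Cyclic updates
of a nonexpansive fixed-point map converge with diminishing step
sizes~\cite{CWY}. For J-ADMM, the paper~\cite{DLPY} also gives an $o(1/k)$ rate
and an adaptive choice of the regularization.

\subsubsection*{The Flexible ADMM (F-ADMM) and the Hybrid ADMM (H-ADMM)}

Robinson and Tappenden~\cite{RT} keep the Gauss-Seidel sweep, allow any
$\gamma\in(0,2)$, and add $\frac12\|x_i-x_i\kmo\|_{P_i}^2$ to the $i$th
subproblem. Their H-ADMM is F-ADMM applied to groups of blocks, with matrices
$P_i$ that allow the blocks of a group to be updated in parallel. They prove
convergence when every $f_i$ is strongly convex with modulus $\mu>0$ and
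\begin{equation}\label{RTcondition}
  P_i\succ\frac{\rho^2}{2\mu}\|T\|^2I ,
\end{equation}
where $T$ is the strictly upper block triangular part of $A^TA$. For merely
convex functions, their theory covers only two groups.

Two questions are left open in~\cite{RT}. The first is whether F-ADMM and H-ADMM
converge on convex problems such as $l_1$-minimization, as they do in the
experiments reported there. The second is whether the regularization can be tuned
adaptively with a guarantee of convergence. Condition~\eqref{RTcondition} gives
nothing as $\mu\to0$. Moreover, Xu~\cite[Section~2]{Xu} reports nearly singular
linear systems on which the Gauss-Seidel method needs larger and larger
regularization, so any answer must involve the conditioning of $A$.

\subsection{Our Main Contributions}

We answer both questions.
\begin{enumerate}
\item We prove that F-ADMM and H-ADMM converge with a \emph{fixed} regularization
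  and \emph{any} $\gamma\in(0,2)$ when $f$ is built from convex functions of one
  variable by linear substitution, addition and partial minimization
  (Theorem~\ref{Thm_main}). The role of $\mu$ in~\eqref{RTcondition} is taken by
  $\frac12(2-\gamma)\rho\sigma^2$, where $\sigma$ is a condition measure that is
  always positive. For coordinate-separable objectives, $\sigma$ is the least
  singular value of a set of linearly independent columns of $A$. The order of
  the blocks may change arbitrarily between sweeps. To our knowledge, convergence
  of an uncorrected Gauss-Seidel ADMM with fixed parameters and $\gamma=1$ was
  not previously known even for general linear programs.
\item We give a rule that doubles the regularization parameter whenever the
  primal iterates have traveled a prescribed distance. On the class above it
  doubles finitely many times, and the iterates converge to a saddle point. For
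  arbitrary convex $f_i$, under a standard constraint qualification, the primal
  iterates converge to a solution (Theorem~\ref{Thm_adaptive}). The dual step is
  never reduced, and no iterate is discarded.
\item We show that our threshold is optimal in the worst case up to the factor
  $\gamma(2-\gamma)$, which equals one for $\gamma=1$ (Theorem~\ref{Thm_sharp}).
  For general convex functions, there is no threshold that depends only on $A$,
  $\rho$ and $\gamma$ (Example~\ref{Ex_general}).
\end{enumerate}

The analysis in~\cite{RT} measures the distance to a solution, and it uses strong
convexity to absorb the error caused by the sweep. The penalty term cannot
replace strong convexity there, because it has no curvature along $\ker A$. We
measure instead how far $f(x\kk)$ is from the least value of $f$ on the affine
set $x\kk+\ker A$. This quantity controls motion along the kernel.

\subsection{Paper Outline}

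Section~\ref{S_fixed} states the assumptions and proves convergence for a fixed
regularization parameter. Section~\ref{S_adaptive} presents and analyzes the
adaptive method. Section~\ref{S_sharp} contains the divergent examples.

\section{F-ADMM with Fixed Regularization}\label{S_fixed}

We write $u\kk:=(x\kk,y\kk)$. The following assumption is in force throughout.

\begin{assumption}\label{A_saddle}
The set of saddle points
$U^*:=\{(x^*,y^*):A^Ty^*\in\partial f(x^*),\ Ax^*=b\}$ is nonempty.
\end{assumption}

Our second assumption replaces strong convexity. We invoke it explicitly wherever
it is needed.

\begin{assumption}\label{A_structure}
There are closed proper convex functions
$\phi_1,\dots,\phi_q:\R\to\R\cup\{\infty\}$, an integer $N'\ge0$, and a matrix
$C\in\R^{q\times(N+N')}$ of full column rank such that
\begin{equation}\label{structure}
  f(x)=\min_{w\in\R^{N'}}\phi\left(C\begin{bmatrix}x\\w\end{bmatrix}\right),
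  \qquad \phi(\xi):=\sum_{j=1}^q\phi_j(\xi_j),
\end{equation}
and the minimum is attained. Some $\xi$ in the range of $C$ has
$\xi_j\in\dom\phi_j$ for every polyhedral $\phi_j$, and $\xi_j\in\ri\dom\phi_j$
for every other $\phi_j$.
\end{assumption}

The rank condition costs nothing, since rows with $\phi_j=0$ may be appended to
$C$. The last sentence is the usual condition for the chain rule
$\partial(\phi\circ C)(z)=C^T\partial\phi(Cz)$
\cite[Theorems~23.8 and~23.9]{Rock70}. Problems of this type are the monotropic
programs of Rockafellar~\cite{Rock84}.

\begin{example}
With $N'=0$ and $C=I$, Assumption~\ref{A_structure} holds for every
coordinate-separable closed proper convex function. This covers linear programs
in standard form, $l_1$-minimization, entropy minimization and convex network
flows. Other matrices $C$ give convex quadratics over polyhedra, logistic and
hinge losses, and anisotropic total variation. The variable $w$ gives every
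polyhedral convex function, through its epigraph, and also
$\log\sum_je^{x_j}=\min_w\{w-1+\sum_je^{x_j-w}\}$.
\end{example}

We now define the condition measure. For $J\subseteq\{1,\dots,q\}$, let
$L_J:=\{z:(Cz)_j=0\text{ for all }j\in J\}$. Given a matrix $Z$ with as many
columns as $C$, let $\sigma(Z,C)\in(0,\infty]$ be the infimum of $\|Zz\|/\|z\|$
over all nonzero $z$ that belong to some $L_J$ with $L_J\cap\ker Z=\{0\}$. It is
positive because there are finitely many sets $J$, and it is finite when
$Z\ne0$. Its reciprocal is a constant of the kind introduced by
Hoffman~\cite{Hoffman}. We set
\begin{equation}\label{def_sigma}
  \sigma:=\sigma([A\ \ 0],C)
  \qquad\text{and}\qquad
  \mu:=\tfrac12(2-\gamma)\rho\sigma^2 ,
\end{equation}
where the zero block has $N'$ columns. Neither number depends on $b$ or on the
functions $\phi_j$. If $N'=0$ and $C=I$, then $\sigma$ is the least singular
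value of a linearly independent set of columns of $A$. If in addition $A$ is
totally unimodular, then $\sigma\ge1/m$ by Cramer's rule.

\subsection{The Algorithm}

We use the regularization matrices $P_i=\tau_kI-\rho A_i^TA_i$, which have the
form used in the experiments of~\cite{RT}. Each subproblem is then a proximal
step on $f_i$. In the convergence theorem of this section, $\tau_k$ is constant.

\begin{algorithm}[H]
\caption{F-ADMM for problem~\eqref{Problem}.}\label{FADMM}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $x^{(0)}\in\R^N$, $y^{(0)}\in\R^m$, $\rho>0$,
  $\gamma\in(0,2)$, and positive parameters $\{\tau_k\}$.
\For{$k=1,2,\dots$}
  \State Choose an order of the blocks, and set $r\gets Ax\kmo-b$.\label{step_first}
  \For{each block $i$, in the chosen order}
    \State $x_i\kk\gets\arg\min_{x_i}\big\{f_i(x_i)-\ip{y\kmo-\rho r}{A_ix_i}
       +\frac{\tau_k}2\|x_i-x_i\kmo\|^2\big\}$
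    \State $r\gets r+A_i(x_i\kk-x_i\kmo)$
  \EndFor
  \State $y\kk\gets y\kmo-\gamma\rho(Ax\kk-b)$\label{step_last}
\EndFor
\end{algorithmic}
\end{algorithm}

If each $x_i$ is a group of smaller blocks over which $f_i$ separates, then the
$i$th subproblem splits into parallel pieces, and Algorithm~\ref{FADMM} is
H-ADMM. The two methods can therefore be analyzed together.

For $k\ge1$, define
\[
  v_k:=x\kk-x\kmo,\qquad r_k:=Ax\kk-b,\qquad \hat y_k:=y\kmo-\rho r_k .
\]
Let $D$ be the block diagonal part of $A^TA$. Let $T_k$ be the matrix whose
$(i,j)$ block is $A_i^TA_j$ if block $j$ comes after block $i$ in sweep $k$, and
is zero otherwise. Then $A^TA=D+T_k+T_k^T$. Let $s$ be the largest value of
$\frac12\|T_k-T_k^T\|$ over the orders that may be used. For the natural order
alone, $s\le\|T\|$.

The residual seen by block $i$ is $r_k$ minus the contributions to $Av_k$ of
block $i$ and of the later blocks. Hence the optimality conditions of the
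subproblems are
\begin{equation}\label{optimality}
  A^T\hat y_k+p_k\in\partial f(x\kk),
  \qquad\text{where}\quad p_k:=-\tau_kv_k+\rho(D+T_k)v_k .
\end{equation}
We split $\rho(D+T_k)$ into its symmetric part $Q:=\frac\rho2(D+A^TA)$, which
does not depend on the order, and its skew-symmetric part. With
$e_k:=\frac\rho2(T_k-T_k^T)v_k$, $\beta:=\rho\|A\|^2$ and $\nu:=\rho s$, this gives
\begin{equation}\label{model}
  p_k=-H_kv_k+e_k,\qquad H_k:=\tau_kI-Q,\qquad \|Q\|\le\beta,\qquad
  \|e_k\|\le\nu\|v_k\| .
\end{equation}
Our threshold for the regularization parameter is
\begin{equation}\label{threshold}
  \tau^*:=\frac{\nu^2}{2\mu}+2\beta+\nu
  =\rho\left(\frac{s^2}{(2-\gamma)\sigma^2}+2\|A\|^2+s\right).
\end{equation}
In view of~\eqref{optimality}, we measure the violation of the KKT conditions by
\[
  \omega_k:=\big(\|p_k\|^2+\tau_k\|r_k\|^2\big)^{1/2}.
\]

\subsection{Two Properties of the Value Function}

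The results of this subsection do not involve the algorithm. Define the value
function
\[
  V(r):=\inf\{f(x):Ax-b=r\}.
\]
For $(x^*,y^*)\in U^*$ we have $V(0)=f(x^*)$ and
\begin{equation}\label{Vlower}
  V(r)\ge V(0)+\ip{y^*}{r}\qquad\text{for all }r,
\end{equation}
so $V(Ax-b)$ is finite for every $x\in\dom f$. We start with a version of the
classical conformal decomposition of a vector~\cite{Rock84}.

\begin{lemma}\label{L_split}
Let $C$ have full column rank, and let $Z$ have as many columns as $C$. Every
vector $d$ can be written as $d=z+z'$, where
\[
  Zz'=0,\qquad \|z\|\le\frac{\|Zd\|}{\sigma(Z,C)},\qquad
  (Cz)_j(Cz')_j\ge0\ \text{ for all }j .
\]
\end{lemma}
\begin{proof}
Choose $\epsilon_j\in\{-1,1\}$ with $\epsilon_j(Cd)_j\ge0$. The polyhedron
$\{z:Zz=Zd,\ \epsilon_j(Cz)_j\ge0\text{ for all }j\}$ contains $d$ and contains
no line. Thus $d=z+z'$, where $z$ is a convex combination of its vertices and
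$z'$ lies in its recession cone. This gives the first and third properties. If
$\bar z$ is a vertex and $J$ is its set of active inequalities, then
$\bar z\in L_J$ and $L_J\cap\ker Z=\{0\}$. Therefore
$\|\bar z\|\le\|Zd\|/\sigma(Z,C)$, and the same bound holds for $z$.
\end{proof}

In the next two proofs we may assume that $N'=0$. Indeed, if $g\in\partial f(x)$
and $w$ attains the minimum in~\eqref{structure}, then $(g,0)$ is a subgradient
of $\phi\circ C$ at $(x,w)$. We can therefore replace $f$, $A$, $x$ and $p$ by
$\phi\circ C$, $[A\ \ 0]$, $(x,w)$ and $(p,0)$. This preserves
Assumption~\ref{A_saddle}, and it changes none of $V$, $\sigma$, $f(x)$, $Ax-b$
and $\|p\|$.

The first property says that an approximate multiplier is close to a subgradient
of $V$. Its proof uses the exchange argument that underlies proximity theorems
for separable convex programs~\cite{HS}.

\begin{lemma}\label{L_value}
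Let Assumption~\ref{A_structure} hold. If $A^Ty+p\in\partial f(x)$ and $r=Ax-b$,
then
\[
  V(r')\ge V(r)+\ip{y}{r'-r}-\frac1\sigma\|p\|\,\|r'-r\|
  \qquad\text{for all }r'\in\R^m .
\]
\end{lemma}
\begin{proof}
Let $x'\in\dom f$ satisfy $Ax'-b=r'$. (If there is no such point, then
$V(r')=\infty$.) Write $x'-x=z+z'$ as in Lemma~\ref{L_split} with $Z=A$. A convex
function of one variable satisfies
$\phi_j(\xi+t)+\phi_j(\xi+t')\le\phi_j(\xi)+\phi_j(\xi+t+t')$ whenever $tt'\ge0$.
Summing over $j$ gives
\[
  f(x+z)+f(x+z')\le f(x)+f(x').
\]
Since $Az'=0$, we have $f(x+z')\ge V(r)$. Since $Az=r'-r$ and
$\|z\|\le\|r'-r\|/\sigma$, the subgradient inequality gives
$f(x+z)\ge f(x)+\ip{y}{r'-r}-\|p\|\|r'-r\|/\sigma$. Substitute these two bounds
and take the infimum over $x'$.
\end{proof}

To a triple $(x,y,p)$ as in Lemma~\ref{L_value} we attach the two gaps
\begin{equation}\label{gaps}
  a:=f(x)-V(r)\ge0
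  \qquad\text{and}\qquad
  h:=V(0)-V(r)+\ip yr\ge-\frac1\sigma\|p\|\|r\| ,
\end{equation}
where the last inequality is Lemma~\ref{L_value} with $r'=0$. We write
$h^+:=\max\{h,0\}$. The second property bounds these gaps in terms of the
residuals. It plays the role that the Kurdyka--{\L}ojasiewicz inequality plays for
descent methods~\cite{ABS}. That inequality can fail for general convex
functions~\cite{BDLM}, but here no regularity of the $\phi_j$ is needed.

\begin{lemma}\label{L_gap}
Let Assumption~\ref{A_structure} hold. There are a nondecreasing function
$\Theta:[0,\infty)\to[0,\infty]$ and a number $t_0>0$ such that
\begin{equation}\label{integrable}
  \int_0^{t_0}\frac{\Theta(t)}{t^2}\,dt<\infty,
\end{equation}
and $a+h^+\le\Theta(t)$ whenever $A^Ty+p\in\partial f(x)$, $\|p\|\le t$ and
$\|Ax-b\|\le t$. If every $\phi_j$ is piecewise linear-quadratic, then
$\Theta(t)=O(t^2)$ as $t\to0$.
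\end{lemma}
\begin{proof}
Fix $(x^*,y^*)\in U^*$ and $\zeta^*\in\partial\phi(Cx^*)$ with
$C^T\zeta^*=A^Ty^*$. Replace $x$ by $x-x^*$, $y$ by $y-y^*$, $b$ by $0$, and
$\phi$ by $\phi(Cx^*+\cdot)-\phi(Cx^*)-\ip{\zeta^*}{\cdot}$. This leaves $p$, $r$,
$a$ and $h$ unchanged. We may thus assume that $V(0)=0$, and that each $\phi_j$,
and hence each conjugate $\phi_j^*$, is nonnegative and vanishes at zero.

Let $\xi:=Cx$, and choose $\zeta\in\partial\phi(\xi)$ with $C^T\zeta=A^Ty+p$.
Since $0\in\partial\phi_j(0)$, we have $\xi_j\zeta_j\ge0$ for all $j$. Below, $c$
is a sufficiently large constant that depends only on $A$ and $C$.

\emph{Step 1: for each $j$, one of $\xi_j$ and $\zeta_j$ is small.}
Let $\Pi$ be the orthogonal projector onto $\ker A$, and put $Z:=\Pi C^T$, so that
$Z\zeta=\Pi p$. Lemma~\ref{L_split}, with the identity matrix in place of $C$,
gives
\[
  \zeta=\zeta'+\zeta'',\qquad Z\zeta''=0,\qquad\|\zeta'\|\le ct,\qquad
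  \zeta_j'\zeta_j''\ge0\ \text{ for all }j .
\]
Let $z$ be the least-norm solution of $Az=r$, so that $\|z\|\le ct$. If
$\eta\in\ker Z$, then $C^T\eta$ is orthogonal to $\ker A$, and so
\begin{equation}\label{invariant}
  \ip{\eta}{Cx'}=\ip{\eta}{\xi}=\ip{\eta}{Cz}\qquad\text{whenever }Ax'=r .
\end{equation}
Fix in advance one representative of each of the finitely many sign patterns in
$\{-,0,+\}^q$ that occur in $\ker Z$, and let $\eta$ be the representative of the
pattern of $\zeta''$. If $\eta_j\ne0$, then $\zeta_j$ is nonzero and has the sign
of $\eta_j$. Thus $\eta_j\xi_j\ge0$ for all $j$, and~\eqref{invariant} gives
$|\eta_j||\xi_j|\le\ip{\eta}{Cz}$. With $J:=\{j:\zeta_j''\ne0\}$, and after
increasing $c$, we obtain
\begin{equation}\label{dichotomy}
  |\xi_j|\le ct\ \text{ for }j\in J,\qquad
  |\zeta_j|=|\zeta_j'|\le ct\ \text{ for }j\notin J .
\end{equation}

\emph{Step 2: bounds on the gaps.}
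Each $\zeta_j''$ lies between $0$ and $\zeta_j$, so
$\phi^*(\zeta'')\le\sum_{j\in J}\phi_j^*(\zeta_j)$. The Fenchel inequality
$\phi(Cx')\ge\ip{\zeta''}{Cx'}-\phi^*(\zeta'')$ and~\eqref{invariant} give
\[
  V(r)\ge\ip{\zeta''}{\xi}-\sum_{j\in J}\phi_j^*(\zeta_j)
      =\ip{\zeta''}{Cz}-\sum_{j\in J}\phi_j^*(\zeta_j).
\]
Using $\phi_j(\xi_j)+\phi_j^*(\zeta_j)=\xi_j\zeta_j$ and
$\ip yr=\ip{C^T\zeta-p}{z}$, we deduce that
\[
  a\le\sum_{j\notin J}\phi_j(\xi_j)+\sum_{j\in J}\zeta_j'\xi_j
  \qquad\text{and}\qquad
  h\le\sum_{j\in J}\phi_j^*(\zeta_j)+\ip{C^T\zeta'-p}{z}.
\]
For $\psi=\phi_j$ or $\psi=\phi_j^*$, define
\[
  \theta_\psi(t):=\sup\{\psi(\lambda):\partial\psi(\lambda)\cap[-t,t]\ne\emptyset\}\ge0 .
\]
Since $\zeta_j\in\partial\phi_j(\xi_j)$ and $\xi_j\in\partial\phi_j^*(\zeta_j)$,
it follows from~\eqref{dichotomy} that, for a constant $c'$,
\[
  a+h^+\le\Theta(t):=c't^2+\sum_{j=1}^q\big(\theta_{\phi_j}(ct)+\theta_{\phi_j^*}(ct)\big).
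\]

\emph{Step 3: integrability.}
Let $g\in\partial\psi(\lambda)$ with $|g|\le t$. If $g=0$, then $\psi(\lambda)=0$.
The cases $g>0$ and $g<0$ are symmetric, so we treat $g>0$. This case can occur
only if $\psi^*$ is finite on some interval $[0,2t_1]$ with $t_1>0$. For
$t\le t_1$, let $\lambda_t$ be the right derivative of $\psi^*$ at $t$. Since
$\lambda\in\partial\psi^*(g)$, we have $0\le\lambda\le\lambda_t$. As $\psi$ is
nondecreasing on $[0,\infty)$,
\[
  \psi(\lambda)\le\psi(\lambda_t)=t\lambda_t-\psi^*(t).
\]
The right-hand side divided by $t^2$ is almost everywhere the derivative of
$\psi^*(t)/t$, which is nonnegative and locally Lipschitz on $(0,t_1]$. Its
integral over $(0,t_1]$ is therefore at most $\psi^*(t_1)/t_1$. This
proves~\eqref{integrable}.

Finally, if $\phi_j$ is piecewise linear-quadratic, then so is $\phi_j^*$
\cite[Theorem~11.14]{RW}. In that case $\psi^*(t)=c_1t+c_2t^2$ for small $t>0$,
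and $t\lambda_t-\psi^*(t)=c_2t^2$.
\end{proof}

\subsection{Convergence}

Let $a_k$ and $h_k$ be the gaps~\eqref{gaps} of the triple $(x\kk,\hat y_k,p_k)$.
For $k\ge2$, the dual update and $Av_k=r_k-r_{k-1}$ give
\begin{equation}\label{ydiff}
  \hat y_k-\hat y_{k-1}=-\gamma\rho r_{k-1}-\rho Av_k
  =-\gamma\rho r_k-(1-\gamma)\rho Av_k ,
\end{equation}
and therefore
\begin{equation}\label{yidentity}
  2\ip{\hat y_k-\hat y_{k-1}}{Av_k}
  =\gamma\rho\big(\|r_{k-1}\|^2-\|r_k\|^2\big)-(2-\gamma)\rho\|Av_k\|^2 .
\end{equation}
We first compare the optimality conditions of two consecutive iterations, as is
done for two-block and Jacobi methods in~\cite{DLPY,HeYuan}. This step uses only
convexity. When $\tau_k>\beta$, define
\[
  E_k:=\gamma\rho\|r_k\|^2+\|p_k\|^2_{H_k^{-1}} .
\]

\begin{lemma}\label{L_energy}
If $k\ge2$ and $\beta<\tau_{k-1}\le\tau_k$, then
\[
  E_k+(2-\gamma)\rho\|Av_k\|^2\le E_{k-1}+\frac{\nu^2}{\tau_k-\beta}\|v_k\|^2 .
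\]
\end{lemma}
\begin{proof}
By~\eqref{optimality} and the monotonicity of $\partial f$,
\[
  0\le2\ip{\hat y_k-\hat y_{k-1}}{Av_k}+2\ip{p_k-p_{k-1}}{v_k}.
\]
The first term is given by~\eqref{yidentity}. Since $v_k=H_k^{-1}(e_k-p_k)$, the
second term equals
\[
  \|p_{k-1}\|^2_{H_k^{-1}}-\|p_k\|^2_{H_k^{-1}}+\|e_k\|^2_{H_k^{-1}}
  -\|p_k-p_{k-1}-e_k\|^2_{H_k^{-1}} .
\]
Drop the last term, and use $H_k^{-1}\preceq H_{k-1}^{-1}$,
$H_k\succeq(\tau_k-\beta)I$ and $\|e_k\|\le\nu\|v_k\|$.
\end{proof}

Lemma~\ref{L_energy} controls $Av_k$ at the cost of a small multiple of
$\|v_k\|^2$. The gap $a_k$ supplies the opposite estimate, and together they give
a Lyapunov function.

\begin{theorem}\label{Thm_descent}
Let Assumption~\ref{A_structure} hold, let $\tau>\tau^*$, and define
\[
  \Psi_k:=2a_k+\gamma\rho\|r_k\|^2+\frac1\tau\|p_k\|^2+\frac{\tau}{2\mu}E_k\ge0 .
\]
If $k\ge2$ and $\tau_{k-1}=\tau_k=\tau$, then
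\begin{equation}\label{descent}
  \Psi_{k-1}-\Psi_k\ge(\tau-\tau^*)\|x\kk-x\kmo\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
The subgradient inequality at $x\kk$, and Lemma~\ref{L_value} at iteration $k-1$,
give
\begin{align}
  f(x\kk)-f(x\kmo)&\le\ip{\hat y_k}{Av_k}+\ip{p_k}{v_k},\notag\\
  V(r_{k-1})-V(r_k)&\le-\ip{\hat y_{k-1}}{Av_k}+\frac1\sigma\|p_{k-1}\|\|Av_k\|.
  \label{Vstep}
\end{align}
Add these inequalities, multiply by two, and use~\eqref{yidentity}, dropping its
last term. Young's inequality then yields
\[
  2(a_k-a_{k-1})+\gamma\rho\big(\|r_k\|^2-\|r_{k-1}\|^2\big)
  \le2\ip{p_k}{v_k}+\frac1\tau\|p_{k-1}\|^2+\frac{\tau}{\sigma^2}\|Av_k\|^2 .
\]
Now add $\tau/(2\mu)$ times the inequality of Lemma~\ref{L_energy}. By the
definition of $\mu$ in~\eqref{def_sigma}, the terms in $\|Av_k\|^2$ cancel, and we
obtain
\begin{align*}
  \Psi_k-\Psi_{k-1}
  &\le2\ip{p_k}{v_k}+\frac1\tau\|p_k\|^2
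     +\frac{\nu^2}{2\mu}\,\frac{\tau}{\tau-\beta}\|v_k\|^2\\
  &=\frac1\tau\|p_k+\tau v_k\|^2-\tau\|v_k\|^2
     +\frac{\nu^2}{2\mu}\Big(1+\frac{\beta}{\tau-\beta}\Big)\|v_k\|^2 .
\end{align*}
By~\eqref{model}, $\|p_k+\tau v_k\|\le(\beta+\nu)\|v_k\|$. Since $\tau>\beta+\nu$,
the first term is at most $(\beta+\nu)\|v_k\|^2$. Since
$\tau-\beta>\nu^2/(2\mu)$, the last term is at most
$(\nu^2/(2\mu)+\beta)\|v_k\|^2$. Comparing with~\eqref{threshold}
gives~\eqref{descent}.
\end{proof}

Next we bound sums of squared residuals. We keep track of the dependence on
$\tau$, because it is needed in Section~\ref{S_adaptive}.

\begin{lemma}\label{L_tail}
Let Assumption~\ref{A_structure} hold, and fix $\bar\tau>\tau^*$. There is a
constant $c$ such that, for all $\tau\ge\bar\tau$ and all $1\le l\le K$ with
$\tau_l=\dots=\tau_K=\tau$,
\[
  \sum_{k=l}^K\omega_k^2\le c\,\tau\,\big(a_l+h_l^++\omega_l^2\big).
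\]
\end{lemma}
\begin{proof}
We write $\lesssim$ for an inequality that holds up to a factor independent of
$\tau$, $l$, $K$ and the iterates, and $\asymp$ when it holds in both directions.
Put $M:=a_l+h_l^++\omega_l^2$. Since $\beta+\nu\le(\tau^*/\bar\tau)\tau$, it
follows from~\eqref{model} that, for $l\le k\le K$,
\begin{equation}\label{equivalences}
  \|p_k\|\asymp\tau\|v_k\|,\qquad \tau E_k\asymp\omega_k^2,\qquad
  \Psi_k\asymp a_k+\omega_k^2 .
\end{equation}
Also $\tau-\tau^*\asymp\tau$. Summing~\eqref{descent} over $l<k\le K$ therefore
gives
\begin{equation}\label{ptail}
  \omega_K^2\lesssim\Psi_K\le\Psi_l\lesssim M
  \qquad\text{and}\qquad
  \sum_{k=l}^K\|p_k\|^2\lesssim\tau M .
\end{equation}
For $l<k\le K$, we use~\eqref{Vstep}, then~\eqref{ydiff}, $|1-\gamma|\le1$ and
Young's inequality, to obtain
\begin{align*}
  h_k-h_{k-1}
  &\le\ip{\hat y_k-\hat y_{k-1}}{r_k}+\frac1\sigma\|p_{k-1}\|\|Av_k\|\\
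  &\le-\frac{\gamma\rho}2\|r_k\|^2+\frac{\rho}{2\gamma}\|Av_k\|^2
      +\frac1\sigma\|p_{k-1}\|\|Av_k\| .
\end{align*}
The last two terms are $\lesssim(\|p_{k-1}\|^2+\|p_k\|^2)/\tau$, so their sum over
$k$ is $\lesssim M$. Moreover, $h_l\le M$, and
$-h_K\le\|p_K\|\|r_K\|/\sigma\lesssim\omega_K^2\lesssim M$ by~\eqref{gaps}. Hence
$\sum_{k=l}^K\|r_k\|^2\lesssim M$. Together with~\eqref{ptail}, this proves the
lemma.
\end{proof}

The following elementary fact converts such bounds into bounds on length.

\begin{lemma}\label{L_sum}
Let $\{\omega_k\}_{k\in\mathcal I}$ be nonnegative numbers indexed by a finite or
infinite set of positive integers, and let $\Gamma:[0,\infty)\to[0,\infty]$ be
nondecreasing. Suppose that
$\sum_{k\in\mathcal I,\,k\ge l}\omega_k^2\le\Gamma(\omega_l)$ for all
$l\in\mathcal I$. Then, for every $R>0$,
\[
  \sum_{k:\,\omega_k\le R}\omega_k\le2\int_0^{2R}\frac{\Gamma(t)}{t^2}\,dt .
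\]
\end{lemma}
\begin{proof}
For $t>0$, apply the hypothesis at the first $l$ with $\omega_l\le t$, if there is
one. This gives $\sum_{k:\,\omega_k\le t}\omega_k^2\le\Gamma(t)$. Divide by $t^2$
and integrate over $(0,2R)$. An index with $0<\omega_k\le R$ contributes
$\omega_k^2(1/\omega_k-1/(2R))\ge\omega_k/2$ to the left-hand side.
\end{proof}

We are now ready for the main result on Algorithm~\ref{FADMM}.

\begin{theorem}\label{Thm_main}
Let Assumptions~\ref{A_saddle} and~\ref{A_structure} hold, let $\rho>0$ and
$\gamma\in(0,2)$, and let $\tau_k=\tau>\tau^*$ for all $k$, with $\tau^*$ given
by~\eqref{threshold}. For every starting point, Algorithm~\ref{FADMM} has the
following properties.
\begin{enumerate}
\item[(i)] $\sum_k\|u\kk-u\kmo\|<\infty$, and $u\kk$ converges to a point of $U^*$.
\item[(ii)] $\sum_{j\ge k}\omega_j^2=o(1/k)$. In particular, $\omega_k^2=o(1/k)$
  and $\min_{j\le k}\omega_j^2=o(1/k^2)$.
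\item[(iii)] If every $\phi_j$ is piecewise linear-quadratic, then $u\kk$
  converges R-linearly.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Sigma_l:=\sum_{k\ge l}\omega_k^2$. Since $a_1$ and $h_1$ are finite,
Lemma~\ref{L_tail} with $\bar\tau=\tau$ gives $\Sigma_1<\infty$, so
$\omega_k\to0$. Lemmas~\ref{L_gap} and~\ref{L_tail} also give
\[
  \Sigma_l\le\Gamma(\omega_l),\qquad\text{where}\quad
  \Gamma(t):=c\tau\big(t^2+\Theta(\max\{1,\tau^{-1/2}\}\,t)\big).
\]
By~\eqref{integrable}, $\int_0^{2R}\Gamma(t)t^{-2}dt$ is finite for some $R>0$.
Only finitely many $\omega_k$ exceed $R$, so $\sum_k\omega_k<\infty$ by
Lemma~\ref{L_sum}. By~\eqref{equivalences} and the dual update,
$\|u\kk-u\kmo\|=O(\omega_k)$. Thus $\{u\kk\}$ has finite length and a limit
$(x^L,y^L)$. Since $r_k\to0$, $p_k\to0$ and $\hat y_k\to y^L$, and since the graph
of $\partial f$ is closed, \eqref{optimality} shows that $(x^L,y^L)\in U^*$. This
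proves (i).

For (ii), we may assume that every $\Sigma_l$ is positive. Since
$\Gamma(t)/(2t)\le\int_t^{2t}\Gamma(t')\,t'^{-2}dt'$, we have $\Gamma(t)=o(t)$ as
$t\to0$, and $\Gamma(0)=0$. Hence
\[
  \frac1{\Sigma_{l+1}}-\frac1{\Sigma_l}
  =\frac{\omega_l^2}{\Sigma_l\Sigma_{l+1}}
  \ge\Big(\frac{\omega_l}{\Gamma(\omega_l)}\Big)^2\longrightarrow\infty ,
\]
which gives $l\Sigma_l\to0$. The remaining claims in (ii) follow from
$\omega_k^2\le\Sigma_k$ and $\min_{j\le2k}\omega_j^2\le\Sigma_k/k$.

In case (iii) we have $\Gamma(t)=O(t^2)$. So there is $c'>1$ with
$\Sigma_l\le c'\omega_l^2=c'(\Sigma_l-\Sigma_{l+1})$ for all large $l$. Thus
$\Sigma_l$ decays geometrically, and so do $\omega_l$ and
$\|u^{(l)}-(x^L,y^L)\|=O(\sum_{k>l}\omega_k)$.
\end{proof}

In particular, F-ADMM and H-ADMM converge linearly on the problem
$\min\{\|x\|_1:Ax=b\}$ considered in~\cite{RT}, with $\gamma=1$ and with one value
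of $\tau$ for all feasible $b$ and all starting points.

\begin{remark}\label{R_general}
The proofs in this section and the next use the algorithm only through the dual
update, the inclusion in~\eqref{optimality}, and~\eqref{model} with a fixed
symmetric matrix $Q$. They apply to any iteration with these properties, with
$\tau^*=\nu^2/(2\mu)+2\beta+\nu$. For F-ADMM with $P_i=\tau_kI$, take
$Q=\frac\rho2(A^TA-D)$. If the groups of H-ADMM change between sweeps, or if each
block reads an arbitrary selection of new and old block values, take $Q=0$,
$\beta=0$ and $\nu=\rho\|A^TA\|_F$. If the optimality conditions of the
subproblems hold only up to an error of norm at most $\nu'\|v_k\|$, add $\nu'$ to
$\nu$.
\end{remark}

\section{An Adaptive F-ADMM}\label{S_adaptive}

The threshold $\tau^*$ guards against the worst choice of the functions $\phi_j$.
The number $\sigma$ may be very small and hard to compute, and the experiments
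in~\cite{RT} favor small values of $\tau$. It is therefore natural to start from
any value and to increase it only in response to the iterates.

\subsection{The Algorithm}

The idea of increasing the regularization whenever a test fails is used for
J-ADMM in~\cite{DLPY}. The test there checks a contraction inequality that is not
available for the Gauss-Seidel sweep. Our test uses the length of the primal
path.

\begin{algorithm}[H]
\caption{Adaptive F-ADMM for problem~\eqref{Problem}.}\label{AFADMM}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $x^{(0)}\in\R^N$, $y^{(0)}\in\R^m$, $\rho>0$,
  $\gamma\in(0,2)$, any $\tau_1>0$ and $\alpha>0$, and $\ell\gets0$.
\For{$k=1,2,\dots$}
  \State Compute $x\kk$ and $y\kk$ by Steps~\ref{step_first}--\ref{step_last} of
    Algorithm~\ref{FADMM}.
  \State $\ell\gets\ell+\|x\kk-x\kmo\|$
  \If{$\ell>\alpha\tau_k^{2/3}$}
    \State $\tau_{k+1}\gets2\tau_k$ and $\ell\gets0$
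  \Else
    \State $\tau_{k+1}\gets\tau_k$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{stage} is a maximal set of iterations that use the same value of $\tau_k$.
The exponent $2/3$ could be replaced by any number in $(\frac12,1)$. An exponent
below $1$ makes the accumulated Gauss-Seidel error finite for every convex
problem. An exponent above $\frac12$ makes the doubling stop under
Assumption~\ref{A_structure}, because the primal path in a stage then has length
$O(\sqrt\tau)$.

\subsection{Convergence}

Fix $(x^*,y^*)\in U^*$, and define $F(x):=f(x)-f(x^*)-\ip{y^*}{Ax-b}\ge0$. We call
$\bar x$ \emph{feasible} if $A\bar x=b$ and $\bar x\in\dom f$. The solutions
of~\eqref{Problem} are the feasible points at which $F$ vanishes. For feasible
$\bar x$, \eqref{optimality} gives
\begin{equation}\label{Fbound}
  F(x\kk)-F(\bar x)\le\ip{\hat y_k-y^*}{r_k}+\ip{p_k}{x\kk-\bar x}.
\end{equation}
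By the dual update, this is the same as
\begin{equation}\label{fejer0}
  \frac{\|y\kk-y^*\|^2}{\gamma\rho}+(2-\gamma)\rho\|r_k\|^2+2F(x\kk)-2F(\bar x)
  \le\frac{\|y\kmo-y^*\|^2}{\gamma\rho}+2\ip{p_k}{x\kk-\bar x}.
\end{equation}
The next lemma describes what happens if the doubling never stops. It does not
use Assumption~\ref{A_structure}. Put
\[
  W_k(\bar x):=\|x\kk-\bar x\|^2+\frac{\|y\kk-y^*\|^2}{\gamma\rho\tau_k}.
\]

\begin{lemma}\label{L_infinite}
Suppose that Algorithm~\ref{AFADMM} has infinitely many stages. Then
$W_k(\bar x)$ converges for every solution $\bar x$, and
\begin{equation}\label{sums}
  \sum_k\Big(\|v_k\|^2+\frac{\|r_k\|^2+F(x\kk)}{\tau_k}\Big)<\infty,
  \qquad \sum_k\frac1{\tau_k}=\infty,\qquad r_k\to0 .
\end{equation}
Moreover, for every feasible $\bar x$ there is a nonnegative summable sequence
$\{\delta_k'\}$ such that
\begin{equation}\label{slow}
  W_k(\bar x)\le W_{k-1}(\bar x)+\frac{2F(\bar x)}{\tau_k}+\delta_k'
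  \qquad\text{for all }k\ge2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta_k:=2(\beta+\nu)^2/\tau_k^2$ if $k$ is the last iteration of a stage,
and $\delta_k:=(\beta+\nu)\|v_k\|/\tau_k$ otherwise. A stage with parameter $\tau$
contributes at most $(\beta+\nu)\alpha\tau^{-1/3}+2(\beta+\nu)^2\tau^{-2}$ to
$\sum_k\delta_k$. Since $\tau$ doubles from one stage to the next, this sum is
finite. For both kinds of iteration, Young's inequality gives
\[
  \frac{2(\beta+\nu)}{\tau_k}\|v_k\|\,\|x\kk-\bar x\|
  \le\frac12\|v_k\|^2+\delta_k\big(1+W_k(\bar x)\big).
\]
Divide~\eqref{fejer0} by $\tau_k$. We use $\tau_k\ge\tau_{k-1}$, the bound
$\|p_k+\tau_kv_k\|\le(\beta+\nu)\|v_k\|$, and the identity
$-2\ip{v_k}{x\kk-\bar x}=\|x\kmo-\bar x\|^2-\|x\kk-\bar x\|^2-\|v_k\|^2$. For
$k\ge2$, the result is
\begin{equation}\label{fejer}
  W_k(\bar x)+\frac12\|v_k\|^2+\frac{(2-\gamma)\rho\|r_k\|^2+2F(x\kk)}{\tau_k}
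  \le W_{k-1}(\bar x)+\frac{2F(\bar x)}{\tau_k}+\delta_k\big(1+W_k(\bar x)\big).
\end{equation}
If $\bar x$ is a solution, then
$(1-\delta_k)(1+W_k(\bar x))\le1+W_{k-1}(\bar x)$, so $W_k(\bar x)$ is bounded.
Consequently $W_k(\bar x)$ is bounded for every $\bar x$, and the last term
of~\eqref{fejer} is summable. This proves~\eqref{slow}. Taking $\bar x$ to be a
solution, it also proves that $W_k(\bar x)$ converges and that the first sum
in~\eqref{sums} is finite.

If the stage with parameter $\tau$ has $n_\tau$ iterations, then
$\alpha^2\tau^{4/3}\le n_\tau\sum_k\|v_k\|^2$ by the Cauchy--Schwarz inequality.
Hence $n_\tau/\tau\to\infty$, and $\sum_k1/\tau_k=\infty$.

Finally, $E_k$ converges, by Lemma~\ref{L_energy} and $\sum_k\|v_k\|^2<\infty$.
For large $k$ we have $E_k=O(\|r_k\|^2+\tau_k\|v_k\|^2)$, so the numbers
$E_k/\tau_k$ are summable. Since $\sum_k1/\tau_k=\infty$, the limit of $E_k$ is
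zero, and therefore $r_k\to0$.
\end{proof}

\begin{theorem}\label{Thm_adaptive}
Let Assumption~\ref{A_saddle} hold. For every choice of the parameters, the
starting point and the orders of the blocks, Algorithm~\ref{AFADMM} has the
following properties.
\begin{enumerate}
\item[(i)] If $\tau_k$ is doubled finitely many times, then $u\kk$ converges to a
  point of $U^*$.
\item[(ii)] If Assumption~\ref{A_structure} holds, then $\tau_k$ is doubled
  finitely many times.
\item[(iii)] Let the $f_i$ be arbitrary closed proper convex functions. If
  $\dom f$ is closed, or if $\ri\dom f$ contains a feasible point, then $x\kk$
  converges to a solution of~\eqref{Problem}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The last stage never ends, so $\sum_k\|v_k\|<\infty$. Hence $x\kk$ converges
and $\sum_k\|p_k\|<\infty$. For $\bar x=x^*$, the last term of~\eqref{fejer0} is
then absolutely summable. It follows that $r_k\to0$, and that $\|y\kk-y^*\|$
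converges for every $(x^*,y^*)\in U^*$. The sequence $\{u\kk\}$ is thus bounded,
and by~\eqref{optimality} each of its limit points lies in $U^*$. Taking
$(x^*,y^*)$ to be such a limit point shows that the whole sequence converges.

(ii) Suppose that there are infinitely many stages. Consider a stage $\mathcal I$
with parameter $\tau\ge\bar\tau:=\tau^*+1$. We write $\lesssim$ for an inequality
that holds up to a factor independent of the stage and of $k\in\mathcal I$. By
Lemma~\ref{L_infinite}, \eqref{equivalences} and
$\hat y_k=y\kk-(1-\gamma)\rho r_k$,
\[
  \|x\kk-x^*\|\lesssim1,\qquad \|\hat y_k-y^*\|\lesssim\sqrt\tau,\qquad
  \sum_{k\in\mathcal I}\omega_k^2\lesssim\tau^2 .
\]
By~\eqref{Vlower}, we have $a_k\le F(x\kk)$ and $h_k\le\ip{\hat y_k-y^*}{r_k}$.
Together with~\eqref{Fbound} for $\bar x=x^*$, this gives
$a_k+h_k^+\le c_1\omega_k$, with $c_1$ independent of the stage. Since $\tau\ge1$,
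Lemma~\ref{L_gap} also gives $a_k+h_k^+\le\Theta(\omega_k)$. By
Lemma~\ref{L_tail}, the hypothesis of Lemma~\ref{L_sum} holds on $\mathcal I$ with
\[
  \Gamma(t):=c\tau\big(t^2+\min\{\Theta(t),c_1t\}\big).
\]
Take $R=\sqrt\tau$. Using~\eqref{integrable} for $t\le t_0$ and the bound $c_1t$
for $t>t_0$, we obtain
\[
  \sum_{k\in\mathcal I:\ \omega_k\le\sqrt\tau}\omega_k
  \lesssim\tau\big(\sqrt\tau+1+\log\tau\big)\lesssim\tau^{3/2}.
\]
The remaining $\omega_k$ add up to at most
$\tau^{-1/2}\sum_{k\in\mathcal I}\omega_k^2\lesssim\tau^{3/2}$. Since
$\|v_k\|\lesssim\omega_k/\tau$, and since the stage ends,
\[
  \alpha\tau^{2/3}<\sum_{k\in\mathcal I}\|v_k\|\lesssim\tau^{1/2}.
\]
This is impossible for large $\tau$.

(iii) By (i), we may assume that there are infinitely many stages. By
Lemma~\ref{L_infinite}, $\{x\kk\}$ is bounded. Let $x^{(l)}\to\tilde x$ along a
subsequence $l\in\mathcal K$. Then $A\tilde x=b$, and $\tilde x$ lies in the
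closure of $\dom f$. We claim that $\tilde x$ is a solution.

Put $\epsilon_l:=\sum_{j>l}F(x^{(j)})/\tau_j$, which tends to zero
by~\eqref{sums}. Let $K(l)>l$ be the first index with
$\sum_{j=l+1}^{K(l)}1/\tau_j>\sqrt{\epsilon_l}$. Some index $k(l)$ with
$l<k(l)\le K(l)$ then satisfies
\[
  F(x^{(k(l))})\le\sqrt{\epsilon_l}\longrightarrow0,
  \qquad
  \sum_{j=l+1}^{k(l)}\frac1{\tau_j}\le\sqrt{\epsilon_l}+\frac1{\tau_l}\longrightarrow0 .
\]
After passing to a further subsequence, $x^{(k(l))}$ converges to a point $x'$.
This point is a solution, because $F$ is closed and $r_k\to0$. Hence
$W_{k(l)}(x')-W_l(x')\to0$. For any feasible $\bar x$, summing~\eqref{slow} gives
$\limsup_l\big(W_{k(l)}(\bar x)-W_l(\bar x)\big)\le0$. We subtract these two
relations. The dual terms cancel, and the limit along $\mathcal K$ gives
\[
  \|x'-\bar x\|^2+\|\tilde x-x'\|^2\le\|\tilde x-\bar x\|^2 .
\]
There are feasible points $\bar x$ arbitrarily close to $\tilde x$. If $\dom f$ is
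closed, take $\bar x=\tilde x$. Otherwise, take points on the segment from
$\tilde x$ to a feasible point of $\ri\dom f$. Therefore $\tilde x=x'$, which
proves the claim.

Now let $x'$ and $x''$ be two limit points of $\{x\kk\}$. Both are solutions, so
$W_k(x')-W_k(x'')=\|x\kk-x'\|^2-\|x\kk-x''\|^2$ converges. Its limit equals both
$-\|x'-x''\|^2$ and $\|x'-x''\|^2$, and hence $x'=x''$.
\end{proof}

\section{Sharpness of the Threshold}\label{S_sharp}

In this section we show that the hypotheses of Theorem~\ref{Thm_main} cannot be
weakened much. As in~\cite{CHYY,Xu}, the examples are linear systems.

\subsection{A Family of Divergent Examples}

Let $B$ be a matrix with $n$ columns of unit norm and a nontrivial kernel, and let
$\Pi$ be the orthogonal projector onto $\ker B$. For $\epsilon>0$, consider
problem~\eqref{Problem} with scalar blocks, updated in the natural order, and with
\begin{equation}\label{badproblem}
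  f=0,\qquad b=0,\qquad A=\begin{bmatrix}B\\ \epsilon I\end{bmatrix}.
\end{equation}
Both assumptions hold, with $C=I$ and $\sigma=\epsilon$. The strictly upper
triangular part $T$ of $A^TA$ is also that of $G:=B^TB$. Put
$S:=\frac12(T-T^T)$, so that $s=\|S\|$, and put $s_0:=\|\Pi S\Pi\|\le s$.

\begin{lemma}\label{L_diverge}
Let $0<s_1<s_0$. For all sufficiently small $\epsilon>0$, the following holds. If
$\rho>0$, $\gamma\in(0,2)$ and $0<\tau\le\gamma\rho s_1^2/\epsilon^2$, then
Algorithm~\ref{FADMM} with $\tau_k\equiv\tau$, applied to~\eqref{badproblem},
generates an unbounded sequence from some starting point.
\end{lemma}
\begin{proof}
After dividing $\tau$ and $y$ by $\rho$, we may take $\rho=1$. The iteration is
then
\begin{equation}\label{lineariteration}
  (\tau I+T^T)(x\kk-x\kmo)=A^T(y\kmo-Ax\kmo),\qquad y\kk=y\kmo-\gamma Ax\kk .
\end{equation}
We first find a complex number $\kappa$ and a complex vector $z\ne0$ with
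\begin{equation}\label{pencil}
  (\tau I+T^T)z=\kappa A^TAz,\qquad \im\kappa\ne0,\qquad
  \re\kappa<\gamma(\im\kappa)^2 .
\end{equation}
Consider the polynomial
\[
  \Delta(t,\eta):=\det\big[(\Pi+\eta(I-\Pi))(tI+T^T)-G\big].
\]
For $\eta=0$, the matrix is block triangular with respect to $\ker B$ and its
orthogonal complement. Since $T^T=\frac12(G-I)-S$, its first diagonal block is the
restriction of $(t-\frac12)I-\Pi S\Pi$ to $\ker B$. The second is constant and
invertible. Thus $\Delta(\cdot,0)$ is a nonzero polynomial that vanishes at
$\frac12+\iu s_0$.

Choose a closed disc about this point, of radius less than
$\min\{\frac12,s_0-s_1\}$, whose boundary contains no zero of $\Delta(\cdot,0)$.
On this disc, $\re t>0$ and $\im t>s_1$, so
$|\epsilon^2/(\tau-t)|\le\epsilon^2/s_1$ for every real $\tau$. By Rouch\'e's
theorem, for all small $\epsilon$ and all $\tau$, the function
$t\mapsto\Delta(t,\epsilon^2/(\tau-t))$ has a zero $t$ in the disc. Put
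$\kappa:=(\tau-t)/\epsilon^2$. Since $\Pi G=0$, the vanishing of
$\Delta(t,1/\kappa)$ means that $tI+T^T-\kappa G=\tau I+T^T-\kappa A^TA$ is
singular. Moreover,
\[
  \re\kappa<\frac{\tau}{\epsilon^2}\le\frac{\gamma s_1^2}{\epsilon^4}
  <\gamma(\im\kappa)^2 .
\]
This establishes~\eqref{pencil}.

By substitution, the sequences $x\kk=\lambda^kz$ and
$y\kk=\lambda^k(1+\kappa(\lambda-1))Az$ satisfy~\eqref{lineariteration} whenever
\[
  \kappa(\lambda-1)^2+(\lambda-1)+\gamma\lambda=0 .
\]
With $\lambda=(\xi+1)/(\xi-1)$, this equation becomes
$(\gamma\xi+1)^2=\Lambda$, where $\Lambda:=(1+\gamma)^2-4\gamma\kappa$. Write
$\Lambda=(X+\iu Y)^2$ with $X\ge0$. If $X\le1$, then
\[
  \re\Lambda=X^2-Y^2\le1-X^2Y^2=1-\tfrac14(\im\Lambda)^2=1-4\gamma^2(\im\kappa)^2,
\]
which contradicts~\eqref{pencil}. So $X>1$, and $\xi:=(X-1+\iu Y)/\gamma$ is a
nonreal root with positive real part. The corresponding $\lambda$ has
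$|\lambda|>1$. The real and imaginary parts of $(x\kk,y\kk)$ both
satisfy~\eqref{lineariteration}, and at least one of them is unbounded.
\end{proof}

\subsection{Consequences for the Choice of $\tau$}

\begin{theorem}\label{Thm_sharp}
Let $\rho>0$, $\gamma\in(0,2)$ and $0<c<\gamma(2-\gamma)$. There is a problem
satisfying Assumptions~\ref{A_saddle} and~\ref{A_structure} with $C=I$ on which,
for every constant $\tau\in(0,c\tau^*]$, Algorithm~\ref{FADMM} with the natural
order diverges from some starting point. In particular, for $\gamma=1$, the number
$\tau^*$ in Theorem~\ref{Thm_main} cannot be replaced by $c\tau^*$ for any $c<1$.
\end{theorem}
\begin{proof}
For problem~\eqref{badproblem}, we have
$\epsilon^2\tau^*\to\rho s^2/(2-\gamma)$ as $\epsilon\to0$. The ratio of
$\gamma\rho s_1^2/\epsilon^2$ to $\tau^*$ therefore tends to
$\gamma(2-\gamma)s_1^2/s^2$. By Lemma~\ref{L_diverge}, it suffices to find
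matrices $B$ for which $s_0/s$ is arbitrarily close to one.

Let $n=4M+2$, and let $G$ be the circulant matrix with entries $G_{jl}=g_{l-j}$,
where
\[
  g_d:=\frac2n\sum_{k=-M}^{M}e^{2\pi\iu kd/n};\qquad\text{thus}\quad g_0=1,\quad
  g_d=\frac{2\sin(\pi d/2)}{n\sin(\pi d/n)}\quad(0<d<n).
\]
The matrix $G$ is twice the real orthogonal projector onto the Fourier modes
$-M,\dots,M$, and it has unit diagonal. Take $B:=G^{1/2}$. The unit vector $z$
with entries $z_j=n^{-1/2}e^{\iu j\vartheta}$, where
$\vartheta:=2\pi(M+1)/n=\pi/2+\pi/n$, satisfies $Bz=0$. Hence
\[
  s_0\ge|z^*Sz|\ge\sum_{d=1}^{n-1}\Big(1-\frac dn\Big)g_d\sin(d\vartheta)
  =\frac2n\sum_{\substack{0<d<n\\ d\text{ odd}}}\Big(1-\frac dn\Big)\cot\frac{\pi d}n .
\]
On the other hand, the absolute values in each row and in each column of $S$ add
up to $\frac12\sum_{d=1}^{n-1}|g_d|$, so
\[
  s\le\frac1n\sum_{\substack{0<d<n\\ d\text{ odd}}}\frac1{\sin(\pi d/n)} .
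\]
The functions $(1-t)\cot\pi t-\frac1{\pi t}$ and
$\frac1{\sin\pi t}-\frac1{\pi t}-\frac1{\pi(1-t)}$ are bounded on $(0,1)$. Both
right-hand sides therefore equal
$\frac2\pi\sum_{d<n,\ d\text{ odd}}\frac1d+O(1)=\frac1\pi\log n+O(1)$. It follows
that $s_0/s\to1$ as $n\to\infty$.
\end{proof}

The last example shows that, for a fixed regularization parameter, some
information about $f$ is necessary.

\begin{example}\label{Ex_general}
Let $\mathbf e_0,\dots,\mathbf e_3$ be the standard basis of $\R^4$, let $b=0$, and
let $A_i=[\mathbf e_0\ \ \mathbf e_i]$ for $i=1,2,3$. Let each $f_i$ be the
indicator function of the line in $\R^2$ spanned by $(1,\epsilon)$. If the blocks
start on this line, and we write $x_i=t_i(1,\epsilon)$, then
Algorithm~\ref{FADMM} acts on $(t_1,t_2,t_3)$ exactly as it does on
problem~\eqref{badproblem} with $B=[1\ 1\ 1]$ and parameter $(1+\epsilon^2)\tau$.
Here $s_0>0$, because $z=(1,-1,0)$ and $z'=(0,1,-1)$ lie in $\ker B$ and
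$\ip{z}{Sz'}=\frac12$. By Lemma~\ref{L_diverge}, for any given $\tau$, $\rho$ and
$\gamma$, the method diverges from some starting point once $\epsilon$ is small
enough. The matrix $A$ does not depend on $\epsilon$. So, for this $A$, no fixed
parameters work for all convex objectives.
\end{example}

\section{Conclusion}

We have shown that regularization alone makes the Gauss-Seidel multi-block ADMM
converge, with a full dual step, on linear programs, block-separable convex
quadratic programs, $l_1$-minimization, and the other problems that satisfy
Assumption~\ref{A_structure}. Strong convexity is replaced by the condition
measure $\sigma$, and for the standard dual step the resulting threshold has the
best possible constant.

The threshold is a worst-case bound. It can be far larger than the tuned values
that work in the experiments of~\cite{RT}, and our theory does not certify those
values. The adaptive method does not need the threshold, and its primal iterates
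converge for general convex objectives as well. When Assumption~\ref{A_structure}
fails and the parameter is doubled infinitely often, we do not know whether the
dual iterates converge.

\end{document}
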